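# On a Short Proof of the Unlimited Sampling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Unlimited Sampling Theorem of Bhandari, Krahmer and Raskar states that an explicit algorithm recovers a bandlimited function from its modulo samples, at a sampling rate that does not depend on the amplitude. Existing proofs estimate a finite difference of high order and then track the constants that appear when it is inverted.

We prove the theorem by reducing it to itself. The first difference of the signal has the same bandwidth and a smaller amplitude, so by induction it can be recovered up to a constant. One average removes that constant. The proof estimates first differences only, and the only result on bandlimited functions that it quotes is Shannon's sampling formula. It covers the original algorithm with its original parameters, with or without bounded noise. We also determine the exact sampling rate at which unfolding from finitely many samples becomes impossible.

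**Index Terms:** Bandlimited functions, finite differences, modulo, Shannon sampling theory, unlimited sampling.

## I. Introduction

Every acquisition system must deal with signals that are too large for it. A conventional analog-to-digital converter clips them. A modulo converter with threshold $\lambda>0$ folds them into $[-\lambda,\lambda)$ by the map

$$
\mathscr M_\lambda(x)=x-Q(x),\qquad Q(x)=2\lambda\Big\lfloor \frac{x}{2\lambda}+\frac12\Big\rfloor . \tag{1}
$$

The decoder then has to restore the missing multiples of $2\lambda$.

### A. The Unlimited Sampling Theorem and a Technical Bottleneck

Let $g$ have bandwidth $\Omega$, samples $\gamma[k]=g(kT)$ and modulo samples $y[k]=\mathscr M_\lambda(\gamma[k])$. Bhandari, Krahmer and Raskar [1], [2] showed that $g$ can be recovered from $y$ whenever $T\le 1/(2\Omega e)$, however large $g$ is.

Their proof has three stages. Taylor's theorem, Stirling's formula and Bernstein's inequality show that a high order difference $\Delta^N\gamma$ is small. A decomposition property and a commutation identity express this difference through $y$. Finally, $\Delta^N$ is inverted. The last stage is the longest: each constant of summation is isolated by summing twice and comparing a linear sequence with bounds on the intermediate differences.

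### B. A Solution via Self-Reduction

The theorem promises recovery up to one additive constant. This conclusion can serve as its own induction hypothesis. Suppose that $T\Omega\le\frac12$ and $\|g\|_\infty<2^n\lambda$.

> If $n=0$, nothing is folded. If $n\ge1$, consider $h(t)=g(t+T)-g(t)$. It has the same bandwidth as $g$ and at most half the amplitude (Lemma 1). Its modulo samples are $\mathscr M_\lambda(\Delta y)$, which we know. By induction, we can compute its samples $\Delta\gamma$ up to a constant. Long averages of $\Delta\gamma$ telescope and tend to zero, which identifies the constant. Summing $\Delta\gamma$ from the initial value $y[0]$ gives $\gamma$ up to a multiple of $2\lambda$.

With Shannon's formula, this proves that recovery is possible. The full theorem also asserts that a specific algorithm succeeds. We show that this algorithm is the same recursion, with a finite averaging window and without refolding, so the same induction proves it correct.

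### C. Contributions and Overview of Results

Our contributions are the following.

**C1)** We prove the Unlimited Sampling Theorem and its version with noise [1, Theorems 2 and 3] by one short induction. No result of [1] is used.

**C2)** Separately, we show that the induction applies for all $T<\pi/(3\Omega)$, and that no method which unfolds from finitely many samples and an amplitude bound can go further.

The main statement, given in full as Theorem 1, is as follows.

**Theorem (Unlimited Sampling Theorem [1]).** *If $T\le 1/(2\Omega e)$, every finite energy signal of bandwidth $\Omega$ can be recovered from its modulo samples, up to a constant in $2\lambda\mathbb Z$. Given a bound on its amplitude, Algorithm 1 performs the recovery.*

### D. Related Proofs and Recent Work

- **Higher Order Differences.** The algorithm comes from [1], [2]. So do the two ideas behind it: differences shrink oversampled signals, and boundedness fixes the constants of summation. Its first order case is Itoh's phase unwrapping rule [3].

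  The simplest earlier treatment of this algorithm that we know is by Yan et al. [4]. It keeps the architecture of [1] but replaces Taylor and Stirling by the mean value theorem for divided differences. Condition (6a) below appears there, together with a window length of the same form as (6b). According to Liang and Wahls [5], the journal version of [4] reaches $T<\pi/(3\Omega)$.

- **Recovery with Side Information.** Romanov and Ordentlich [6] unfold by linear prediction at every rate above Nyquist, given an energy bound and a run of samples known to be unfolded. Beckmann, Bhandari and Krahmer [7] give a simpler algorithm for signals that exceed the threshold only within a known compact region. Theorem 1 allows no such information.

- **Identifiability.** A short argument shows that modulo samples above the Nyquist rate determine the signal [8]. See [9] for stability and irregular grids. This argument provides no algorithm, so it does not prove Theorem 1.

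- **Classical Tools.** Lemma 1 is a form of Bernstein's inequality. We prove it with the arcsine series, a device used by Bonsall and Crabb [10] in Banach algebras. The use of differences to study entire functions with integer samples goes back to Pólya [11].

What we add is the self-reduction. Its effect on the proof is summarized below.

| Earlier proofs | This paper |
|---|---|
| Bound on $\Delta^N\gamma$ through $g^{(N)}$, with Bernstein's inequality quoted | Bound on one first difference, proved in full |
| Step function decomposition, and commutation of $\mathscr M_\lambda$ with $\Delta^N$ | The definition of rounding |
| Double summation, two unknown constants, bounds at intermediate orders | One telescoping average |

### E. Organization of this Paper

Section II states the algorithm and puts it in recursive form. Section III contains the proof. Section IV, which the proof does not need, treats sharpness. Section V concludes.

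### F. Notation

Signals and sequences are real-valued, and $\|\cdot\|_\infty$ is the supremum norm. The Paley–Wiener space $\mathsf{PW}_\Omega$ consists of the signals

$$
g(t)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\widehat g(\omega)e^{\jmath\omega t}\,d\omega,\qquad \widehat g\in L^2[-\Omega,\Omega].
$$

We write $(\Delta a)[k]=a[k+1]-a[k]$ for sequences on $\mathbb Z$, and $(\Delta g)(t)=g(t+T)-g(t)$ for functions. If $g\in\mathsf{PW}_\Omega$ has samples $\gamma$, then $\Delta g\in\mathsf{PW}_\Omega$ has samples $\Delta\gamma$.

The anti-difference $\mathsf Sa$ is the sequence with $\Delta\mathsf Sa=a$ and $(\mathsf Sa)[0]=0$. Thus $\mathsf S\Delta a=a-a[0]$. For a fixed window length $J$, we put $\langle a\rangle=\frac1J\sum_{k=1}^Ja[k]$. Finally, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

## II. Modulo Samples and the Reconstruction Algorithm

### A. Mathematical Model

The map $Q$ in (1) rounds to the grid $2\lambda\mathbb Z$. Hence $\|y\|_\infty\le\lambda$, the residual $\gamma-y$ takes values in $2\lambda\mathbb Z$, and

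$$
Q(c+x)=c\qquad\text{whenever } c\in2\lambda\mathbb Z \text{ and } |x|<\lambda. \tag{2}
$$

The algorithm of [1] estimates the residual as follows.

> **Algorithm 1.** *Data:* a sequence $y$ and integers $N,J\ge1$.
>
> 1. Set $s_0=\mathscr M_\lambda(\Delta^Ny)-\Delta^Ny$.
> 2. For $n=0,\dots,N-2$, set $u=\mathsf Ss_n$ and $s_{n+1}=u+2\lambda\kappa_n$, where
> $$\kappa_n=\Big\lfloor\frac{(\mathsf Su)[1]-(\mathsf Su)[J+1]}{2\lambda J}+\frac12\Big\rfloor .$$
> 3. Set $\widetilde\gamma=y+\mathsf Ss_{N-1}$.
> 4. Return $\widetilde g(t)=\sum_{k\in\mathbb Z}\widetilde\gamma[k]\operatorname{sinc}(t/T-k)$.

We index $\mathsf S$ and $\kappa_n$ as in [7, Algorithm 3.1], where two of the authors of [1] restate the method for two-sided sequences. The original also rounds $u$ to $2\lambda\mathbb Z$ in each pass. We omit this step because $u$ already lies on that grid.

### B. The Recursive Structure of the Algorithm

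Let $U_N(y)=\mathsf Ss_{N-1}$ be the estimated residual. Step 1 gives

$$
U_1(y)=-\mathsf S\,Q(\Delta y). \tag{3}
$$

Now let $N\ge2$. The run of order $N-1$ on $\Delta y$ produces the same $s_0,\dots,s_{N-2}$ as the run of order $N$ on $y$, which then makes one more pass. Since $(\mathsf Su)[1]-(\mathsf Su)[J+1]=-J\langle u\rangle$, this pass adds the constant $Q(-\langle u\rangle)$. Therefore

$$
U_N(y)=\mathsf S\big(u+Q(-\langle u\rangle)\big),\qquad u=U_{N-1}(\Delta y). \tag{4}
$$

## III. Recovery Conditions and their Proof

### A. Towards a Recovery Guarantee

The bandwidth enters the unfolding through one inequality. A reader who takes Bernstein's inequality $\|g'\|_\infty\le\Omega\|g\|_\infty$ as known, as [1] and [4] do, needs only the first sentence of its proof.

**Lemma 1.** *Every $g\in\mathsf{PW}_\Omega$ satisfies*

$$
\|\Delta g\|_\infty\le T\Omega\,\|g\|_\infty . \tag{5}
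$$

*Proof.* Since $\|\Delta g\|_\infty\le T\|g'\|_\infty$, it suffices to show that $\|g'\|_\infty\le\Omega\|g\|_\infty$.

Put $\tau=\pi/(2\Omega)$ and $(Df)(t)=\big(f(t+\tau)-f(t-\tau)\big)/(2\jmath)$. The operator $D$ does not increase the supremum norm, and it multiplies the Fourier transform by $\sin\tau\omega$. The series $\arcsin x=\sum c_nx^n$ has nonnegative coefficients with sum $\pi/2$. Hence $\tau\omega=\sum c_n\sin^n\tau\omega$ uniformly on $[-\Omega,\Omega]$. Integrating against $\widehat g(\omega)e^{\jmath\omega t}$ gives $\tau g'=\jmath\sum c_nD^ng$, so $\tau\|g'\|_\infty\le\frac\pi2\|g\|_\infty$. ∎

The input $\Delta y$ in (4) need not lie in $[-\lambda,\lambda)$. We therefore allow any sequence $z$ that agrees with the samples modulo $2\lambda$. We also include a noise sequence $\eta$.

**Proposition 1 (Self-Reduction).** *Let $T\Omega\le1$, let $g\in\mathsf{PW}_\Omega$ have samples $\gamma$, and let $z$ be a sequence such that $\varepsilon=\gamma-z$ takes values in $2\lambda\mathbb Z$. Suppose that $N,J\ge1$ and*

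$$
(T\Omega)^N\|g\|_\infty+2^N\|\eta\|_\infty<\lambda, \tag{6a}
$$

$$
2\|g\|_\infty+2^{N-1}\|z\|_\infty<J\lambda. \tag{6b}
$$

*Then $U_N(z+\eta)=\varepsilon-\varepsilon[0]$.*

*Proof.* We show by induction on $N$ that $U_N(z+\eta)=\mathsf S\Delta\varepsilon$.

Let $N=1$. We have $\Delta(z+\eta)=-\Delta\varepsilon+\Delta(\gamma+\eta)$, and $\|\Delta(\gamma+\eta)\|_\infty<\lambda$ by (5) and (6a). So (2) and (3) give $U_1(z+\eta)=\mathsf S\Delta\varepsilon$.

Let $N\ge2$. Taking a difference multiplies $\|g\|_\infty$ by at most $T\Omega\le1$, and it at most doubles $\|z\|_\infty$ and $\|\eta\|_\infty$. Hence $(\Delta g,\Delta z,\Delta\eta)$ satisfies the hypotheses with $N-1$ in place of $N$. Its residual is $\Delta\varepsilon$, so by induction

$$
u=U_{N-1}\big(\Delta(z+\eta)\big)=\Delta\varepsilon-c\qquad\text{for some } c\in2\lambda\mathbb Z .
$$

The average of $\Delta\varepsilon$ telescopes, and (6b) gives

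$$
|\langle\Delta\varepsilon\rangle|=\frac{|\varepsilon[J+1]-\varepsilon[1]|}{J}\le\frac{2\|g\|_\infty+2\|z\|_\infty}{J}<\lambda .
$$

By (2), $Q(-\langle u\rangle)=Q(c-\langle\Delta\varepsilon\rangle)=c$. Now (4) gives $U_N(z+\eta)=\mathsf S(u+c)=\mathsf S\Delta\varepsilon$. ∎

It remains to insert the parameters of [1].

**Theorem 1 (Unlimited Sampling Theorem).** *Let $g\in\mathsf{PW}_\Omega$, $0<T\le1/(2\Omega e)$ and $y[k]=\mathscr M_\lambda(g(kT))$. Then $g$ can be recovered from $y$ up to a constant in $2\lambda\mathbb Z$. More precisely, let $\beta_g\ge\|g\|_\infty$ be a positive multiple of $2\lambda$, and put*

$$
N=\Big\lceil\frac{\log\lambda-\log\beta_g}{\log(T\Omega e)}\Big\rceil,\qquad J=\frac{6\beta_g}{\lambda}.
$$

*Then $(T\Omega e)^N\|g\|_\infty\le\lambda$, and Algorithm 1 returns $\widetilde g=g-Q(g(0))$.*

*Proof.* Put $q=T\Omega e\le\frac12$. By its definition, $N\ge1$ and

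$$
q^N\beta_g\le\lambda<q^{N-1}\beta_g .
$$

Take $z=y$ and $\eta=0$. The left inequality gives the stated bound, and it gives (6a) because $T\Omega<q$. The right one gives $2^{N-1}\lambda<\beta_g$, so the left side of (6b) is less than $3\beta_g<J\lambda$. Proposition 1 yields $\widetilde\gamma=\gamma-Q(g(0))$.

Step 4 then returns $g-Q(g(0))$. This follows from Shannon's formula $g(t)=\sum_k\gamma[k]\operatorname{sinc}(t/T-k)$, valid for $T\le\pi/\Omega$, and the identity $\sum_k\operatorname{sinc}(x-k)=1$.

If no amplitude bound is known, run the algorithm with $\beta_g=2\lambda,4\lambda,6\lambda,\dots$ and take the limit. The outputs equal $g-Q(g(0))$ from some point on. ∎

*Remark.* In [1] the bound $(T\Omega e)^N\|g\|_\infty\le\lambda$ is printed with a strict sign. It is strict when $\|g\|_\infty<\beta_g$, but equality occurs for $T\Omega e=\frac12$ and $\|g\|_\infty=\beta_g=2\lambda$. The proof above gives recovery in that case too.

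### B. The Case of Bounded Noise

The same proposition gives [1, Theorem 3]. As in the proof given there, logarithms are to base 2.

**Theorem 2 (Unlimited Sampling Theorem with Noise).** *Let $g,y,\beta_g,J$ be as in Theorem 1. Suppose that for some $\alpha\ge1$,*

$$
T\le\frac1{2^\alpha\Omega e},\qquad \|\eta\|_\infty\le\frac\lambda4\Big(\frac{2\beta_g}{\lambda}\Big)^{-1/\alpha}.
$$

*Then Algorithm 1, applied to $y+\eta$ with*

$$
N=\Big\lceil\frac{\log_2\lambda-\log_2\beta_g-1}{\log_2(T\Omega e)}\Big\rceil,
$$

*computes $\widetilde\gamma=\gamma+\eta-Q(g(0))$.*

*Proof.* Now $q=T\Omega e\le2^{-\alpha}$ and $2q^N\beta_g\le\lambda<2q^{N-1}\beta_g$. The left inequality gives $(T\Omega)^N\|g\|_\infty<\lambda/2$. The right one gives

$$
2^{N-1}<(2\beta_g/\lambda)^{1/\alpha}\le2\beta_g/\lambda .
$$

Thus $2^N\|\eta\|_\infty\le\lambda/2$, which proves (6a). With $z=y$, the left side of (6b) is less than $4\beta_g<J\lambda$. Apply Proposition 1. ∎

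## IV. On the Sharpness of the Sampling Rate

The experiments in [1] show that the algorithm succeeds well beyond $T=1/(2\Omega e)$. The next theorem gives the exact limit of the worst-case guarantee. The range in part (i) is known, as noted in Section I-D. We have not seen part (ii) in the literature.

**Theorem 3.**

*(i) Let $T<\pi/(3\Omega)$, so that $\rho=2\sin(T\Omega/2)<1$. If $\rho^N\beta_g<\lambda$ and $J\lambda>2\beta_g+2^{N-1}\lambda$, then Algorithm 1 returns $g-Q(g(0))$ for every $g\in\mathsf{PW}_\Omega$ with $\|g\|_\infty\le\beta_g$.*

*(ii) Let $T\ge\pi/(3\Omega)$. For every integer $K\ge1$ there is a $g\in\mathsf{PW}_\Omega$ with $\|g\|_\infty\le6\lambda$ such that $y[k]=0$ for $|k|\le K$, but $\gamma[0]-\gamma[1]=2\lambda$.*

*Proof.* (i) Put $m=T\Omega/\pi<1$. In the proof of Lemma 1, replace the arcsine by $\phi(x)=2\sin(m\arcsin x)=\sum c_nx^n$. This function solves $(1-x^2)\phi''-x\phi'+m^2\phi=0$, so

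$$
c_0=0,\qquad c_1=2m,\qquad (n+1)(n+2)\,c_{n+2}=(n^2-m^2)\,c_n .
$$

The coefficients are therefore nonnegative, and their sum is $\phi(1)=\rho$. On $[-\Omega,\Omega]$ we have $\phi(\sin\tau\omega)=2\sin(\omega T/2)$. Hence

$$
g(t+T/2)-g(t-T/2)=\jmath\sum c_n(D^ng)(t),
$$

and (5) holds with $\rho$ in place of $T\Omega$. Proposition 1 uses $T\Omega$ only as the constant in (5), so it also holds with $\rho$. Conclude as in Theorem 1.

(ii) Put $\omega_0=\pi/(3T)\le\Omega$ and $f(t)=4\lambda\cos\omega_0t$. The samples $f(kT)=4\lambda\cos(k\pi/3)$ lie in $2\lambda\mathbb Z$, and $f(0)-f(T)=2\lambda$. It suffices to match these samples for $|k|\le K$ by some $g\in\mathsf{PW}_\Omega$ with $\|g\|_\infty\le6\lambda$.

For $0<\delta<1$, the function

$$
f_\delta(t)=f\big((1-\delta)t\big)\operatorname{sinc}(\delta\omega_0t/\pi)
$$

lies in $\mathsf{PW}_\Omega$ and is bounded by $4\lambda$. It tends to $f$ pointwise as $\delta\to0$.

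Fix $b>0$ with $(2K+1)\pi b\le\Omega$ and $bKT<1$, and let $w(t)=\operatorname{sinc}^{2K+1}(bt)$. Then $w(kT)\ne0$ for $|k|\le K$. For $0\le i\le2K$, the function $t^iw(t)$ is a multiple of $\sin^i(\pi bt)\operatorname{sinc}^{2K+1-i}(bt)$, so it is bounded and lies in $\mathsf{PW}_\Omega$.

Let $p_\delta$ be the polynomial of degree at most $2K$ that interpolates $(f-f_\delta)/w$ at the points $kT$, $|k|\le K$. Its coefficients tend to zero with $\delta$, and so does $\|p_\delta w\|_\infty$. For small $\delta$, the function $g=f_\delta+p_\delta w$ is as required. ∎

The signal in (ii) cannot be told apart from the zero signal by the modulo samples with $|k|\le K$. So for $T\ge\pi/(3\Omega)$, no procedure that reads finitely many modulo samples can compute $\gamma[1]-\gamma[0]$ for all signals of amplitude at most $6\lambda$. This includes Algorithm 1 with any fixed $N$ and $J$.

## V. Conclusion

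### A. Summary of Results

The Unlimited Sampling Theorem for a signal follows from the same statement for its first difference. The reduction needs two facts: the difference of an oversampled signal is smaller than the signal, and the difference of a bounded sequence has a small average. These give the guarantees of [1] with and without noise. With the sharper constant $2\sin(T\Omega/2)$ in the first fact, they give the optimal range $T<\pi/(3\Omega)$.

### B. Future Directions

- **Wider Classes of Signals.** The proof of Proposition 1 applies to any class of bounded functions that $\Delta$ maps into itself and contracts. For bandpass or multiband signals, one can look for other integer filters that admit such a reduction.

- **Slower Sampling.** For $\pi/(3\Omega)\le T<\pi/\Omega$, the signal is identifiable from all its modulo samples, but an amplitude bound does not suffice to unfold from finitely many of them. It would be useful to know the weakest additional information that does.
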